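# A Primal Proof of Sparsistency for Exponential Family Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family conditional random fields, introduced by Yang, Ravikumar, Allen and Liu, model responses of mixed types given covariates. Their main theorem says that $\ell_1$-penalized neighborhood estimation recovers both the response graph and the relevant covariates. We prove it from one inequality, applied to two components of the estimation error. The proof uses no program restricted to the true support, no dual certificate and no fixed-point theorem, and its only probabilistic tool is Markov's inequality. The theorem as printed needs four amendments to its hypotheses, and we give a counterexample for each. Its conclusions, numerical constants and sample size are retained. We also give a short proof of the two theorems that characterize the model class.

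## 1 Introduction

A conditional random field (CRF) describes a response vector, given covariates, through an undirected graph on the responses. Yang, Ravikumar, Allen and Liu [1] considered CRFs in which each response follows a univariate exponential family once all other variables are fixed. Their Theorems 1 and 2 determine the form of these models. Their Theorem 3, which they call the main theorem, guarantees that the models can be learned by penalized node-wise regression.

The proof of that guarantee is a primal-dual witness construction. It solves the problem on the true support, bounds the error of that solution, builds a dual vector, checks strict dual feasibility, and invokes a further result to return to the original problem. It rests on three lemmas and a concentration proposition, whose proofs are largely taken from [2]. How much of this is needed?

In this paper we (a) prove the guarantee by a direct argument with one lemma, (b) identify the hypotheses of [1] that must be amended, and (c) derive Theorems 1 and 2 by two-point interpolation. For (a), we split the error into two components that are orthogonal with respect to the Hessian, and minimize the objective over a product of two balls, one for each component. Either component can then be shrunk without leaving the set. Shrinking one excludes false positives. Shrinking the other bounds the error, and shows that the constraint was inactive.

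The printed Theorem 3 is false if taken literally, so what we prove is the amended statement. Remark 1 lists the changes, and Section 4 shows that the printed hypothesis is insufficient in each case. Our theorem numbers match those of [1].

## 2 The Form of Exponential Family CRFs

Let $Y=(Y_s)_{s\in V}$ be $p$ responses and let $X=(X_j)_{j\in V'}$ be $q$ covariates. As in [1], densities are strictly positive on a product domain, and identities between them hold pointwise. A node-conditional distribution is of exponential family form if

$$P(y_s\mid y_{V\setminus s},x)=\exp\{E_s(y_{V\setminus s},x)B_s(y_s)+C_s(y_s)-\bar D_s(y_{V\setminus s},x)\},\tag{1}$$

where the sufficient statistic $B_s$ is nonconstant and $E_s$ is arbitrary. For a graph $G$ on $V$, let $\mathcal C_k$ be its set of nonempty cliques of size at most $k$.

**Theorem 1** ([1]). *A conditional density $P(y\mid x)$ has node-conditionals of the form (1) and factors over $\mathcal C_k$ if and only if its node-conditionals are given by (1) with*

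$$E_s(y_{V\setminus s},x)=\sum_{c\in\mathcal C_k:\ s\in c}\theta_c(x)\prod_{t\in c\setminus s}B_t(y_t)\tag{2}$$

*for some functions $\theta_c$. In that case*

$$P(y\mid x)\propto\exp\Big\{\sum_{c\in\mathcal C_k}\theta_c(x)\prod_{t\in c}B_t(y_t)+\sum_{s\in V}C_s(y_s)\Big\}.\tag{3}$$

The pairwise case without covariates is due to Besag [3], whose expansion is the basis of the proofs in [1, 2]. The tensor-product form is also classical in the theory of conditional specification [4, 5]. The proof in Appendix A treats all interaction orders at once.

### 2.1 Covariate Functions

The same result determines the functions $\theta_c$ when the covariates are modeled too.

**Theorem 2** ([1]). *Let $\bar{\mathcal C}_k$ be the set of nonempty cliques of size at most $k$ in a graph on $V\cup V'$. A joint density of $(X,Y)$ factors over $\bar{\mathcal C}_k$ and has exponential family conditionals at all $p+q$ nodes if and only if it has the form (3) on $V\cup V'$, with constant coefficients $a_c$ for $c\in\bar{\mathcal C}_k$. In that case $P(y\mid x)$ has the form (3), with*

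$$\theta_c(x)=\sum_{c'\subseteq V':\ c\cup c'\in\bar{\mathcal C}_k}a_{c\cup c'}\prod_{j\in c'}B_j(x_j).\tag{4}$$

*If the CRF is pairwise, then $\theta_c=0$ whenever $|c|>2$.*

## 3 Learning the Graph Structure

The primal-dual witness method was developed by Wainwright [6] for the lasso, and was applied to graphical models in [7, 2, 8]. The most economical general versions that we know are those of Lee, Sun and Taylor [9] and Li, Scarlett, Ravikumar and Cevher [10]. Both solve a restricted program and then certify its solution. Both also take a bound on the score as an input, to be proved separately for each model. Fan and Lv [11] instead prove that the stationarity equations on the support have a solution, and then check the remaining optimality conditions.

Our argument is closest to that of van de Geer and Bühlmann [12, Lemmas 6.1 and 6.2]. For the noiseless lasso, they exclude false positives by projecting away from the active variables, which is the quadratic case of the step $h=v$ in Appendix B.2. Tropp [13] gives a related primal perturbation argument for quadratic loss. For other losses one must also keep the solution in the region where a Taylor expansion is valid. Our addition is the product neighborhood, which lets one inequality do both jobs. We bound the score by Chernoff's classical device [15], applied to likelihood ratios, so that the same Taylor expansion serves there as well.

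We observe $n$ i.i.d. pairs $(X^{(i)},Y^{(i)})$ with

$$P(y\mid x)\propto\exp\Big\{\sum_{s}\Big(\theta_s^*+\sum_{j\in V'}\theta^*_{sj}B_j(x_j)\Big)B_s(y_s)+\sum_{\{s,t\}}\theta^*_{st}B_s(y_s)B_t(y_t)+\sum_sC_s(y_s)\Big\}.\tag{5}$$

Fix a node $s$. Let $N(s)$ and $N'(s)$ be the sets of responses and covariates that have a nonzero interaction with $s$, and let $d_y$ and $d_x$ be their sizes. Index the regressors by $J=\{0\}\cup V'\cup(V\setminus s)$, and write

$$z_i=\Big(1,\ \big(B_j(X_j^{(i)})\big)_{j\in V'},\ \big(B_t(Y_t^{(i)})\big)_{t\ne s}\Big),\qquad \theta=(\theta_0,\theta^x,\theta^y)\in\mathbb R^J .$$

Given the other variables, $Y_s^{(i)}$ has natural parameter $\eta_i=\langle\theta^*,z_i\rangle$. Let $D$ be the log-partition function of its family, equal to $+\infty$ outside the natural parameter space. Up to a constant, the negative log-likelihood is

$$\ell(\theta)=\frac1n\sum_{i=1}^n\Big[D(\langle\theta,z_i\rangle)-B_s(Y_s^{(i)})\langle\theta,z_i\rangle\Big].$$

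The estimator $\hat\theta$ of [1] minimizes the convex function

$$F(\theta)=\ell(\theta)+\|\theta\|_w,\qquad \|\theta\|_w=\sum_{j\in J}w_j|\theta_j|=\lambda_x\|\theta^x\|_1+\lambda_y\|\theta^y\|_1 .\tag{6}$$

Thus $w_0=0$. The supports of $\hat\theta^y$ and $\hat\theta^x$ are denoted by $\hat N(s)$ and $\hat N'(s)$.

Let $A=\{0\}\cup N'(s)\cup N(s)$ be the active set, let $I=J\setminus A$, and let $Q=\nabla^2\ell(\theta^*)$. Appendix B.1 states four conditions, on eigenvalues, incoherence, tails and smoothness. The incoherence condition is

$$\sum_{k\in A}|\Gamma_{jk}|\,w_k\le(1-\alpha)w_j\quad\text{for all }j\in I,\qquad\text{where }\Gamma=Q_{IA}Q_{AA}^{-1}.\tag{7}$$

Finally, put $p'=\max\{n,p+q\}$ and

$$\lambda=\min\{\lambda_x,\lambda_y\},\qquad \Lambda^2=\lambda^2+d_x\lambda_x^2+d_y\lambda_y^2,\qquad m=\max\{\sqrt{d_x}\,\lambda_x,\sqrt{d_y}\,\lambda_y\}.$$

**Theorem 3.** *Let the model (5) satisfy Condition 3, and let $M_1,M_2$ be the constants in (9). Suppose that, at every node,*

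$$\lambda\ge M_1\sqrt{\frac{\log p'}{n}}\qquad\text{and}\qquad\Lambda^2\log p'\le M_2\lambda .\tag{8}$$

*With probability at least $1-(\kappa_0+2)/p'^{\,2}$, the following hold simultaneously at all nodes $s$ at which the sample satisfies Conditions 1, 2 and 4.*

**(a)** *(Parameter error) The minimizer of (6) exists, is unique, and satisfies*
$$\|\hat\theta^x-\theta^{x*}\|_2+\|\hat\theta^y-\theta^{y*}\|_2\le 5m/\rho_{\min}.$$

**(b)** *(Structure recovery) $\hat N(s)\subseteq N(s)$, with equality if $|\theta^*_{st}|\ge10m/\rho_{\min}$ for all $t\in N(s)$.*

**(c)** *(Feature selection) $\hat N'(s)\subseteq N'(s)$, with equality if $|\theta^*_{sj}|\ge10m/\rho_{\min}$ for all $j\in N'(s)$.*

*Moreover, let $pq\ge2$, $C\ge1$ and $d=\max\{1,d_x+d_y\}$. There is a constant $L=L(C,M_1,M_2)$ such that, if*
$$n\ge L\,d^2(\log p+\log q)(\log p')^2,$$
*then (8) holds for all $\lambda_x,\lambda_y$ between $M_1\sqrt{(\log p')/n}$ and $CM_1\sqrt{(\log p')/n}$.*

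**(Remark 1)** The four amendments to [1] are as follows.

- *Incoherence is imposed jointly.* The appendix of [1] places its Hessian conditions on the response block and the covariate block separately, and its dual feasibility calculation omits the cross blocks and the intercept. When those blocks of $Q$ vanish, (7) is exactly the condition of [1]. In general it is a weighted irrepresentable condition, as in [14]; compare also [8, Assumption 1].
- *The lower bound on the penalties involves $\log p'$.* The printed bounds use $\log q$ for $\lambda_x$ and $\log p$ for $\lambda_y$. These do not give the printed probability.
- *Feature selection needs a minimum signal for the covariates.* The printed statement asks for one only on the response edges.
- *The upper bound on the penalties is that in (8).* The printed statement bounds them by a constant. Its proof treats only the smallest permitted penalties, and relies on Lemma 3 of [1], which assumes our upper bound up to constants. See also [8, Assumption 6]. We do not claim that this bound is the weakest possible.

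**(Remark 2)** In other respects we assume less than [1]. The covariates need not follow a graphical model. We need no exponential moments of the squared statistics, and no bound on the largest eigenvalue of the full Gram matrix. The two exponential terms in the printed failure probability also disappear.

## 4 Counterexamples to the Printed Hypotheses

In the examples below, $p$ and $q$ are fixed, $n\to\infty$, and every sufficient statistic is the identity. The $\xi_k$ are independent $N(0,\sigma^2)$ variables with $\sigma=1/10$. Each joint law is a pairwise exponential family model whose node-conditionals are Gaussian or finitely supported, and each satisfies the moment and smoothness conditions of [1]. The Hessians and Gram matrices converge to positive definite limits, so the eigenvalue conditions hold with probability tending to one.

We use the fact that a minimizer of (6) satisfies $|\partial_j\ell|\le w_j$, with equality on its support. We write $\tilde\theta$ for the minimizer of $F$ among vectors supported on $A$. Exact recovery forces $\hat\theta=\tilde\theta$.

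**Blockwise incoherence.** Let $X_1=\xi_1$, $X_2=\xi_2$, $Y_1=X_1+\xi_3$ and $Y_2=2X_1+\xi_4$, and take $\lambda_x=\lambda_y=n^{-1/3}$. There are no response edges and the covariates are independent. Hence the blockwise conditions hold at both nodes with probability tending to one.

At node $Y_1$, let $g_i=\sigma^2\langle\tilde\theta,z_i\rangle-Y_1^{(i)}$. These residuals are independent of the samples of $\xi_4$. Their mean square is at most that of $Y_1$, because $F(\tilde\theta)\le F(0)$. Therefore

$$\partial_{Y_2}\ell(\tilde\theta)-2\,\partial_{X_1}\ell(\tilde\theta)=\frac1n\sum_i\xi_4^{(i)}g_i=O_P(n^{-1/2}).$$

Exact recovery requires $|\partial_{X_1}\ell(\tilde\theta)|=n^{-1/3}\ge|\partial_{Y_2}\ell(\tilde\theta)|$, so its probability tends to zero.

**Small penalties.** Let $(X_1,X_2,Y_1,Y_2)=(\xi_1,\xi_2,\xi_3,\xi_4)$. Recovery at $Y_1$ requires its sample covariances with $X_1$ and $Y_2$ to be at most $\lambda_x$ and $\lambda_y$ in absolute value. Given the samples of $Y_1$, with sample variance $\hat\sigma^2$, each covariance is $N(0,\sigma^2\hat\sigma^2/n)$. The failure probability is therefore at least $c\exp(-c'n\lambda^2)$ for constants $c,c'>0$. This stays bounded away from zero at the printed choice $\lambda=M_1\sqrt{(\log2)/n}$. It is $O(n^{-2})$ only if $\lambda$ is at least of order $\sqrt{(\log n)/n}$.

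**Weak covariate effects.** Compare the preceding model with the one in which $Y_1=X_1/n+\xi_3$, and take $\lambda_x=\lambda_y=n^{-1/3}$. Neither has response edges, so the printed signal condition is vacuous. The Kullback–Leibler divergence between the two samples is $1/(2n)$. Hence no estimator finds $N'(1)$ in both models with probability tending to one.

**Large penalties.** Let $Y_1$ be uniform on $\{\pm1,\pm2\}$. Given $Y_1$, let $Y_2,Y_3\in\{\pm1\}$ be independent with mean $\tanh Y_1$. For a small fixed $\omega>0$, let the only covariate be

$$X=\omega(Y_3-cY_1)+\xi_1,\qquad c=\frac{\mathbb E[Y_1\tanh Y_1\operatorname{sech}^2Y_1]}{\mathbb E[Y_1^2\operatorname{sech}^2Y_1]}\in(0,1).$$

Take $\lambda_x=n^{-1/3}$, and let $\lambda_y$ be a constant small enough that both signal conditions hold. Even the joint condition (7) holds at every node with probability tending to one:

- At $Y_1$, the set $I$ is empty.
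- At $Y_3$, only $Y_2$ is inactive. The population value of $\Gamma_{Y_2Y_1}$ tends to $c$ as $\omega\to0$, and $\lambda_x/\lambda_y\to0$.
- At $Y_2$, we have $A=\{0,Y_1\}$ and $\Gamma_{Y_3Y_1}\to c$. The choice of $c$ gives $\Gamma_{XY_1}=O_P(n^{-1/2})=o_P(\lambda_x)$.

At node $Y_2$, convexity and the law of large numbers show that $\tilde\theta_A$ converges in probability to its population counterpart $(0,\beta)$. Here $\mathbb E[Y_1(\tanh Y_1-\tanh\beta Y_1)]=\lambda_y$, so $\beta<1$ and $\beta\to1$ as $\lambda_y\to0$. It follows that

$$\partial_X\ell(\tilde\theta)\ \to\ \frac\omega2\sum_{y=1}^2(\tanh y-cy)(\tanh\beta y-\tanh y).$$

The limit is analytic in $\beta$. It is nonconstant, because $1$, $\tanh\beta$ and $\tanh2\beta$ are linearly independent and $\tanh2\ne2\tanh1$. It is therefore nonzero for every sufficiently small $\lambda_y>0$. Since $\lambda_x\to0$, recovery fails with probability tending to one. No constant upper bound on the penalties can replace the one in (8).

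## References

[1] E. Yang, P. Ravikumar, G. I. Allen and Z. Liu. Conditional random fields via univariate exponential families. *Advances in Neural Information Processing Systems* 26, 683–691, 2013.

[2] E. Yang, P. Ravikumar, G. I. Allen and Z. Liu. Graphical models via univariate exponential family distributions. *J. Mach. Learn. Res.* 16, 2015. arXiv:1301.4183.

[3] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36, 1974.

[4] B. C. Arnold and D. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. Roy. Statist. Soc. B* 53, 1991.

[5] B. C. Arnold, E. Castillo and J. M. Sarabia. Conditionally specified distributions: an introduction. *Statist. Sci.* 16, 249–274, 2001.

[6] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.

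[7] P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38, 2010.

[8] S. Chen, D. Witten and A. Shojaie. Selection and estimation for mixed graphical models. *Biometrika* 102, 2015. arXiv:1311.0085.

[9] J. D. Lee, Y. Sun and J. E. Taylor. On model selection consistency of regularized M-estimators. *Electron. J. Statist.* 9, 2015. arXiv:1305.7477.

[10] Y.-H. Li, J. Scarlett, P. Ravikumar and V. Cevher. Sparsistency of $\ell_1$-regularized M-estimators. *AISTATS*, 2015. arXiv:1410.7605.

[11] J. Fan and J. Lv. Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* 57, 2011. arXiv:0910.1119.

[12] S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Statist.* 3, 1360–1392, 2009. arXiv:0910.0722.

[13] J. A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory* 52, 2006.

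[14] S. van de Geer, P. Bühlmann and S. Zhou. The adaptive and the thresholded Lasso for potentially misspecified models. arXiv:1001.5176.

[15] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

# Appendix

## A Proofs of Theorems 1 and 2

Suppose that $P$ satisfies (1) and factors over $\mathcal C_k$. Fix $x$, and let $f(y)=\log P(y\mid x)-\sum_sC_s(y_s)$. For each $s$, choose two values $y_s^0,y_s^1$ at which $B_s$ differs, and define

$$T_sf=\frac{f|_{y_s=y_s^1}-f|_{y_s=y_s^0}}{B_s(y_s^1)-B_s(y_s^0)} .$$

By (1), $f$ is affine in $B_s(y_s)$ when the other coordinates are fixed. Hence

$$f=f|_{y_s=y_s^0}+\big(B_s(y_s)-B_s(y_s^0)\big)\,T_sf .$$

Both $f|_{y_s=y_s^0}$ and $T_sf$ are again affine in each remaining $B_t(y_t)$. Induction on the number of variables gives $f=\sum_{c\subseteq V}\theta_c\prod_{t\in c}B_t(y_t)$.

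Let $c\ne\emptyset$ be maximal under inclusion among the sets with $\theta_c\neq0$. The operator $\prod_{s\in c}T_s$ annihilates every function that omits a variable of $c$. By maximality, it sends $f$ to $\theta_c\ne0$. But $f$ is a sum of functions of cliques in $\mathcal C_k$, so one of these cliques contains $c$. Thus every nonempty set with a nonzero coefficient lies in $\mathcal C_k$. This proves (3), and conditioning gives (2).

Conversely, if (1) and (2) hold, the ratio of $P(y\mid x)$ to the right side of (3) does not depend on any coordinate $y_s$. So (3) holds, and $P$ factors over $\mathcal C_k$. This proves Theorem 1.

For Theorem 2, apply Theorem 1 to the vector $(X,Y)$ with no covariates. Conditioning on $X$ and collecting terms gives (4). If the CRF is pairwise, the maximality argument shows that $\theta_c(x)=0$ for $|c|>2$. ∎

## B Proof of Theorem 3

### B.1 Conditions

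The constants below are deterministic, positive and common to all nodes. They may depend on $n$, $p$ and $q$. Write $\hat\Sigma=\frac1n\sum_iz_iz_i^T$.

**Condition 1** (Eigenvalues). $\lambda_{\min}(Q_{AA})\ge\rho_{\min}$, $\lambda_{\max}(\hat\Sigma_{AA})\le\rho_{\max}$, and $\hat\Sigma_{jj}\le\rho_{\max}$ for all $j\in J$.

This holds in particular if $\rho_{\min}$ bounds the smallest eigenvalue of the whole Hessian, as in the statement of the theorem in [1], and $\rho_{\max}$ bounds the largest eigenvalue of $\hat\Sigma$.

**Condition 2** (Incoherence). Inequality (7) holds with $\alpha\in(0,1]$.

**Condition 3** (Tails). $\mathbb E\,e^{|Z|}\le\kappa_0$ for each of the $p+q$ statistics $Z=B_j(X_j)$ and $Z=B_t(Y_t)$.

Condition 3(i) of [1], read for the sufficient statistics, gives $\mathbb EZ^2\le\kappa_v$ and bounds the second derivative of $a\mapsto\log\mathbb Ee^{aZ}$ by $\kappa_h$ on $[-1,1]$. By Taylor's theorem it implies our condition with $\kappa_0=2\exp(\sqrt{\kappa_v}+\kappa_h/2)$.

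**Condition 4** (Smoothness). For each $i$, $D''(\eta_i)\le\kappa_1$. The interval $[\eta_i-\tau,\eta_i+\tau]$ lies in the interior of the natural parameter space, and $|D'''|\le\kappa_3$ on it.

In [1], these derivative bounds are assumed at all feasible parameters. We need them only near the true one.

### B.2 Proof of Theorem 3

Put $H=\kappa_1\rho_{\max}$ and $\gamma=\sqrt{H/\rho_{\min}}$. The matrix $Q=\frac1n\sum_iD''(\eta_i)z_iz_i^T$ is positive semidefinite. Under Conditions 1 and 4 its diagonal entries are at most $H$, so $|Q_{jk}|\le H$ for all $j,k$. Since $\rho_{\min}\le Q_{00}\le H$, we may assume $\gamma\ge1$. Define

$$M_1=\frac{30\gamma\sqrt H}{\alpha},\qquad M_2=\min\Big\{\frac{\tau\rho_{\min}}{16},\ \frac{\alpha\rho_{\min}^2}{480\gamma\kappa_3\rho_{\max}}\Big\},\qquad \varepsilon=\frac{\alpha\lambda}{15\gamma},\qquad r=\frac{2\Lambda}{\rho_{\min}}.\tag{9}$$

Note that $\|w_A\|_2\le\Lambda$ and $\lambda\sqrt{|A|}\le\Lambda$. Subvectors are padded with zeros where needed.

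The only lemma says that the gradient is nearly linear around $\theta^*$.

**Lemma 1.** *Assume Condition 3 and (8). With probability at least $1-(\kappa_0+2)/p'^{\,2}$, the following holds at every node satisfying Conditions 1 and 4. If $\Delta=u+v$ with $u_I=0$, $\|u\|_2\le r$ and $\|v\|_1\le r$, then $\ell$ is smooth near $\theta^*+\Delta$, and*

$$\|\nabla\ell(\theta^*+\Delta)-Q\Delta\|_\infty\le4\varepsilon.\tag{10}$$

Work on this event, at a node that also satisfies Condition 2. Since $Q_{AA}$ is invertible, every $\Delta\in\mathbb R^J$ has a unique decomposition

$$\Delta=u+v,\qquad u_I=0,\qquad (Qv)_A=0.$$

Explicitly, $v_I=\Delta_I$ and $v_A=-\Gamma^Tv_I$. The two parts satisfy $u^TQv=0$. Let $K$ be the compact neighborhood of $0$ on which $\|u\|_2\le r$ and $\|v\|_1\le r$. Let $\Delta=u+v$ be any minimizer of $F(\theta^*+\cdot)$ over $K$.

Take $h=u$ or $h=v$. For $0<a\le1$, the point $\Delta-ah$ is still in $K$. Moving to it raises the penalty on $A$ by at most $a\|h_A\|_w$. It lowers the penalty on $I$ by exactly $a\|h_I\|_w$, because $\theta_I^*=0$ and $h_I$ is either $0$ or $\Delta_I$. The objective cannot decrease, so letting $a\downarrow0$ gives

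$$\langle\nabla\ell(\theta^*+\Delta),h\rangle\le\|h_A\|_w-\|h_I\|_w .$$

Since $h^TQ\Delta=h^TQh$, the bound (10) turns this into

$$\boxed{\,h^TQh+\|h_I\|_w\le\|h_A\|_w+4\varepsilon\|h\|_1\qquad\text{for }h=u\text{ and }h=v.\,}\tag{11}$$

*Taking $h=v$.* Condition 2 gives $\|v_A\|_w\le(1-\alpha)\|v_I\|_w$. To control the unpenalized coordinate, note that $v_I=v-v_A$ and $v_A^TQv=0$. Hence

$$\rho_{\min}v_0^2\le v_A^TQv_A\le v_I^TQv_I\le H\|v_I\|_1^2 .$$

So $|v_0|\le\gamma\|v_I\|_1$, and

$$\lambda\|v\|_1\le\lambda|v_0|+\|v_A\|_w+\|v_I\|_w\le3\gamma\|v_I\|_w .$$

Now (11) yields $\alpha\|v_I\|_w\le\frac45\alpha\|v_I\|_w$. Therefore $v_I=0$, and so $v=0$.

*Taking $h=u$.* By (11) and the Cauchy–Schwarz inequality,

$$\rho_{\min}\|u\|_2^2\le\big(\|w_A\|_2+4\varepsilon\sqrt{|A|}\big)\|u\|_2\le\tfrac{19}{15}\Lambda\|u\|_2 .$$

Therefore $\|u\|_2<r$.

*Conclusion.* Every minimizer over $K$ is thus supported on $A$ and lies in the interior of $K$. By convexity, $\hat\theta=\theta^*+u$ is a global minimizer of $F$.

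If there were another, the segment joining it to $\hat\theta$ would consist of minimizers. An initial piece of that segment would lie in $\theta^*+K$, and so would be supported on $A$. But $\ell$ is strictly convex along such a piece, since $D''$ is a positive variance and $Q_{AA}\succ0$ forces the vectors $(z_i)_A$ to span $\mathbb R^A$. Hence $\hat\theta$ is unique.

The inclusions in (b) and (c) follow from $\hat\theta_I=0$. If $d_x+d_y=0$, this proves all of (a)–(c). Otherwise $\lambda\le m$, so $\Lambda\le\sqrt3\,m$ and

$$\|u^x\|_2+\|u^y\|_2\le\sqrt2\,r\le\frac{2\sqrt6\,m}{\rho_{\min}}<\frac{5m}{\rho_{\min}}.$$

This proves (a). It also shows that no coefficient of size at least $10m/\rho_{\min}$ is estimated as zero, which completes (b) and (c).

*Sample size.* For penalties in the stated range, (8) follows from $n\ge L_0|A|^2(\log p')^3$, where $L_0=C^4M_1^2/M_2^2$. If $n\le(p+q)^4$, then $\log p'\le8\log(pq)$ and $|A|\le2d$, so $L\ge32L_0$ suffices. Otherwise $p'=n$ and $|A|^2\le\sqrt n$, so it suffices that $\sqrt n\ge L_0(\log n)^3$. This holds for large $L$, because $n\ge L(\log2)^3$. ∎

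### B.3 Proof of Lemma 1

Put $b=4\log p'$ and $\delta=\varepsilon/H$, and let $e_j$ be the $j$th coordinate vector. We have $\delta\le r$, and the first inequality in (8) gives $n\delta\varepsilon\ge b$.

For fixed $\theta$, the variable $\exp\{n\ell(\theta^*)-n\ell(\theta)\}$ is a product of $n$ independent conditional likelihood ratios, so its mean is at most one. Apply Markov's inequality to these variables, and to the variables $e^{|Z|}$ of Condition 3. A union bound shows that, at all nodes and for all $i$, $j$ and both signs,

$$|z_{ij}|\le b\qquad\text{and}\qquad\ell(\theta^*\pm\delta e_j)-\ell(\theta^*)\ge-\delta\varepsilon,\tag{12}$$

except with probability at most

$$\big(\kappa_0\,n(p+q)+2p(p+q)\big)e^{-b}\le(\kappa_0+2)/p'^{\,2}.$$

The rest of the proof is deterministic. Let $\Delta=u+v$ be as in the lemma. By (12), (8) and (9),

$$|\langle z_i,\Delta\rangle|\le b\big(\sqrt{|A|}+1\big)r\le\frac{16\Lambda^2\log p'}{\rho_{\min}\lambda}\le\tau .$$

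So $\ell$ is smooth near $\theta^*+\Delta$, and the bound on $D'''$ applies. By Condition 1 and the triangle inequality,

$$(\Delta^T\hat\Sigma\Delta)^{1/2}\le\sqrt{\rho_{\max}}\,(\|u\|_2+\|v\|_1)\le2r\sqrt{\rho_{\max}} .$$

Taylor's theorem for $D'$ at each $\eta_i$ now gives

$$\|\nabla\ell(\theta^*+\Delta)-\nabla\ell(\theta^*)-Q\Delta\|_\infty\le\frac{\kappa_3b}{2}\,\Delta^T\hat\Sigma\Delta\le\frac{32\kappa_3\rho_{\max}\Lambda^2\log p'}{\rho_{\min}^2}\le\varepsilon.\tag{13}$$

This applies in particular to $\Delta=\pm\delta e_j$. Using (12), then convexity, then (13), we obtain

$$-\varepsilon\le\frac{\ell(\theta^*\pm\delta e_j)-\ell(\theta^*)}{\delta}\le\pm\partial_j\ell(\theta^*\pm\delta e_j)\le\pm\partial_j\ell(\theta^*)+\delta Q_{jj}+\varepsilon .$$

Since $\delta Q_{jj}\le\varepsilon$, it follows that $\|\nabla\ell(\theta^*)\|_\infty\le3\varepsilon$. Together with (13), this proves (10). ∎
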